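# Six-vertex uncertainty polytopes for linear discrete-time systems with robust stability guarantees and logarithmic inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust designs based on Set Membership identification often impose one matrix inequality per vertex of the uncertainty set, and the number of vertices can be exponential in the system order $n$. This paper shows that, for time-invariant single-input single-output plants and linear time-invariant controllers, six vertices are always enough, at the price of a logarithmic inflation. For every compact convex set of plants of order $n\ge2$ there is a polytope with at most six vertices, of the same order, with two properties. Every controller that stabilizes the whole polytope stabilizes the set, and every controller that stabilizes the set inflated by $400\ln n$ stabilizes the polytope. The polytope need not contain the set, but covers it frequency by frequency. Such a cover can be impossible with five vertices, and the order $\ln n$ is optimal for any fixed number of vertices.

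With $m$ vertices, the optimal worst-case inflation has order $1+\ln n/\ln m$ whenever $m\ge\max\{6,\ln^7n\}$, and $O(\varepsilon^{-5}n\ln n)$ vertices achieve inflation $1+\varepsilon$. As an application, Virtual Reference Feedback Tuning with robust stability guarantees can be posed with six stability constraints, whatever the order and the number of data.

## I. Introduction

A controller tuned from noisy data is safe only if it stabilizes every plant that the data cannot exclude. Set Membership (SM) identification [3], [4] describes these plants by a polytope of parameters. D'Amico and Farina [1] used this polytope to equip Virtual Reference Feedback Tuning (VRFT) [2] with stability guarantees, by imposing the Linear Matrix Inequality (LMI) of [5] at each vertex. Their two third-order examples already have 1406 and 998 vertices. For higher orders they suggest an outer box, which has $4^n$ vertices and adds conservatism that is not quantified. This raises the question of how many vertices a stability guarantee really requires.

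An answer independent of the order is classical for boxes in continuous time. There, Kharitonov's four polynomials [6] generate the same value set as the whole box [7], so that the convex hull of sixteen plants can replace an interval plant [8]. Kharitonov's theorem does not carry over to general discrete-time boxes [9]. For general polytopes, the edge theorem [10] involves all the edges, and the reduced vertex sets of [11] for interval LMIs remain exponential. Approximation in parameter space [12] cannot solve the problem either: a polytope lying between a ball of $\mathbb R^{2n}$ and its dilation by $\kappa$ needs at least $\max\{2n+1,e^{n/\kappa^2}\}$ vertices [13].

Vertices can be bypassed for particular certificates, through convex parameterizations [14], duality [15], or covers built from frequency samples [16]. These methods do not produce a small set of models valid for all controllers. In [17] it is observed numerically that a polytope of identified models can give a stabilizing design without formally containing the true parameter.

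The objective of this paper is a reduction that applies to every compact convex set of single-input single-output (SISO) plants, and to all linear time-invariant (LTI) controllers at once. Containment in parameter space is replaced by containment at each frequency. For this notion:

- six vertices suffice with inflation $400\ln n$, while for $n\ge3$ five do not suffice with any inflation (Theorem 1);
- $O(n^{1/L}\ln^6n)$ vertices suffice with inflation $O(L)$, for integers $1\le L\le\lceil\ln n\rceil$, and $O(\varepsilon^{-5}n\ln n)$ suffice with inflation $1+\varepsilon$ (Theorem 2);
- inflation $\kappa$ requires $\Omega(n^{1/\kappa})$ vertices in the worst case, even if only the sets of stabilizing controllers are compared and the vertices have arbitrary order (Theorem 3).

The main new tool is a version of John's ellipsoid theorem for value sets of polynomials, in which the square root of the dimension is replaced by its logarithm. It is combined with a known low-rank factorization of matrix polynomials [18].

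Section II defines the problem and Section III develops the tools. Section IV treats six vertices and the application to VRFT, while Section V treats larger numbers of vertices. Section VI gives an example and Section VII concludes.

**Notation.** The backward shift is $q^{-1}$ and $j$ is the imaginary unit. The Euclidean unit ball of $\mathbb R^k$ is $\mathbb B_k$. A *body* is a compact convex set, symmetric about the origin, with nonempty interior. An *ellipsoid* is a possibly flat set $F\mathbb B_k$. Its *generators* are the columns of $F$ and its *shape matrix* is $FF^T$. For a matrix $T$, $\|T\|$ and $\|T\|_F$ are the spectral and Frobenius norms, and $|T|$ is the entrywise modulus. We write $\ln^+x=\max\{0,\ln x\}$. The letters $C$ and $c$ denote positive universal constants, which may change between occurrences.

## II. Problem statement

As in [1], a vector $\theta\in\mathbb R^{2n}$ represents the plant $A_\theta(q^{-1})y=B_\theta(q^{-1})u$, where
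$$A_\theta(\zeta)=1-\sum_{i=1}^n\theta_i\zeta^i,\qquad B_\theta(\zeta)=\sum_{i=1}^n\theta_{n+i}\zeta^i .$$
A controller is a law $X(q^{-1})u=-Y(q^{-1})y$, where $X,Y$ are real polynomials of any degree and $X(0)=1$. Reference and noise terms do not affect stability and are omitted. The controller *stabilizes* $\theta$ if $\chi_\theta=A_\theta X+B_\theta Y$ has no zeros in $|\zeta|\le1$. The set of controllers that stabilize every element of a set $\Theta$ is $\mathcal C(\Theta)$.

**Assumption 1.** The order satisfies $n\ge2$, and the uncertainty set $\Theta\subset\mathbb R^{2n}$ is nonempty, compact and convex. □

The feasible parameter polytope of [1] is an example. Open-loop stability and symmetry are not required. For $\kappa\ge1$ define
$$\mathcal K=\tfrac12(\Theta-\Theta),\qquad \Theta_\kappa=\Theta+(\kappa-1)\mathcal K .$$
The inflated set $\Theta_\kappa$ is $\kappa$ times as wide as $\Theta$ in every direction. If $\Theta$ is centrally symmetric, it is the dilation of $\Theta$ about its center.

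The *value set* at frequency $\omega$ is
$$V_\omega(\Theta)=\{(A_\theta(e^{j\omega}),B_\theta(e^{j\omega})):\theta\in\Theta\}\subset\mathbb C^2 .$$
A polytope $\Pi\subset\mathbb R^{2n}$ is a *$\kappa$-cover* of $\Theta$ if
$$V_\omega(\Theta)\subseteq V_\omega(\Pi)\subseteq V_\omega(\Theta_\kappa)\quad\text{for all }\omega. \tag{1}$$
The quantity of interest is $\kappa^*(n,m)$, the infimum of the $\kappa\ge1$ such that every $\Theta$ satisfying Assumption 1 has a $\kappa$-cover with at most $m$ vertices.

## III. Value sets and their ellipsoidal approximation

### A. Covers and robust stability

The following lemma is the classical zero exclusion argument.

**Lemma 1.** If $\Pi$ is a $\kappa$-cover of $\Theta$, then
$$\mathcal C(\Theta_\kappa)\subseteq\mathcal C(\Pi)\subseteq\mathcal C(\Theta). \tag{2}$$

*Proof.* Fix a controller in $\mathcal C(\Pi)$ and join a point of $\Theta$ to a point of $\Pi$ by a segment. Since $V_\omega(\Pi)$ is convex, it contains the values of every $\theta$ on the segment. Hence $\chi_\theta$ never vanishes on the unit circle. The number of its zeros in the disc is thus constant along the segment, and equals zero. The other inclusion is proved in the same way. ∎

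By (1), every bound on a closed-loop frequency response also passes from $\Theta_\kappa$ to $\Pi$, and from $\Pi$ to $\Theta$.

When constructing covers we may assume that $\mathcal K$ is a body. Otherwise, cover $\Theta+\eta\mathbb B_{2n}$ and let $\eta\to0$. The vertices stay bounded by (1), and any limit gives a cover of $\Theta$.

### B. Polynomial representation

Put $\zeta=(1-\sigma)/(1+\sigma)$ and $t=-\sigma^2$. Separating even and odd powers of $\sigma$ gives
$$\sum_{i=1}^n\theta_i\zeta^i=\frac{\zeta\,(p_1(t)+\sigma p_2(t))}{(1+\sigma)^{n-1}},\qquad \sum_{i=1}^n\theta_{n+i}\zeta^i=\frac{\zeta\,(p_3(t)+\sigma p_4(t))}{(1+\sigma)^{n-1}} .$$
This identifies $\mathbb R^{2n}$ linearly with
$$\mathcal W=\{p\in\mathbb R[t]^r:\deg p_i\le d_i,\ i=1,\dots,r\}, \tag{3}$$
where $r=4$, $d_1=d_3=\lceil n/2\rceil-1$ and $d_2=d_4=\lfloor n/2\rfloor-1$. For $\mathcal L\subset\mathcal W$ write $\mathcal L(t)=\{p(t):p\in\mathcal L\}$.

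For $\zeta=e^{j\omega}$ with $0<\omega<\pi$, the number $\sigma$ is imaginary and nonzero, and $t=\tan^2(\omega/2)$. The remaining frequencies follow by conjugation and continuity. Thus (1) is equivalent to
$$\Theta(t)\subseteq\Pi(t)\subseteq\Theta_\kappa(t)\quad\text{for all }t>0. \tag{4}$$

Two known facts will be used. The first is [18, Corollary 1.5], where it is attributed to Leep.

**Lemma 2.** A real symmetric $r\times r$ matrix polynomial that is positive semidefinite on $\mathbb R$ equals $F(t)F(t)^T$ for some real $r\times(r+1)$ matrix polynomial $F$. □

Apply this to the shape matrix of $\mathcal E(t)$, where $\mathcal E\subset\mathcal W$ is an ellipsoid. The $i$th diagonal entry has degree at most $2d_i$, so the columns of $F$ lie in $\mathcal W$. Hence *an ellipsoid with $r+1$ generators has the same sets $\mathcal E(t)$.*

**Lemma 3** (Auerbach). Let $\mathcal K$ be a body and $\Phi$ a linear map of rank $R$. There are $e_1,\dots,e_R\in\mathcal K$ such that every $\Phi p$, $p\in\mathcal K$, is a combination of the $\Phi e_i$ with coefficients in $[-1,1]$. □

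To see this, maximize the volume spanned by the $\Phi e_i$ and use Cramer's rule.

### C. A logarithmic ellipsoidal bound

**Proposition 1.** Let $\mathcal W$ be any space of the form (3), with $r\ge1$, $d_i\ge0$ and dimension $D$. For every body $\mathcal K\subset\mathcal W$ there is an ellipsoid $\mathcal E\subset\mathcal W$ such that
$$\mathcal K(t)\subseteq\mathcal E(t)\subseteq\beta\,\mathcal K(t)\quad\text{for all }t\in\mathbb R,$$
where
$$\beta=\min\Big\{\sqrt D,\ 20\sqrt r\Big(2+\ln^+\frac D{100r}\Big)\Big\}.$$

The bound $\sqrt D$ is John's [13]. In the proof, Step 2 is a form of the Christoffel–Darboux identity, and Step 3 is inspired by semi-separated pair decompositions [20]. The logarithm is akin to that of triangular truncation [21].

*Proof.* A *probe* is a pair $x=(t_x,v_x)$ with $t_x\in\mathbb R$ and $v_x\in\mathbb R^r\setminus\{0\}$. It defines the linear functional $x(p)=v_x^Tp(t_x)$ and the number $h(x)=\max_{p\in\mathcal K}x(p)>0$. In terms of support functions, we need a shape matrix $\Sigma\succeq0$ with
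$$h(x)^2\le x^T\Sigma x\le\beta^2h(x)^2\quad\text{for all probes }x. \tag{5}$$

*Step 1: duality.* Suppose that (5) is infeasible. By compactness, it is infeasible on some finite set of probes spanning $\mathcal W^*$. On this set the vectors $(x^T\Sigma x)_x$ form a closed convex cone, disjoint from the box in (5). Strict separation gives finite families $\mathcal X,\mathcal Y$ of probes and positive weights such that
$$\sum_{x\in\mathcal X}\mu_x\,x(p)^2\le\sum_{y\in\mathcal Y}\nu_y\,y(p)^2\quad\text{for all }p\in\mathcal W, \tag{6}$$
$$\sum_{x\in\mathcal X}\mu_xh(x)^2>\beta^2\sum_{y\in\mathcal Y}\nu_yh(y)^2 . \tag{7}$$
Add to $\mathcal Y$ a spanning set of probes with small weights. This keeps (7) and makes (6) strict for $p\ne0$. After a small perturbation we may therefore assume $t_x\ne t_y$ for all $x\in\mathcal X$, $y\in\mathcal Y$.

Let $S_{\mathcal X}p=(\sqrt{\mu_x}\,x(p))_x$ and $S_{\mathcal Y}p=(\sqrt{\nu_y}\,y(p))_y$. Put $T=S_{\mathcal X}S_{\mathcal Y}^\dagger$, where $\dagger$ denotes the pseudoinverse. By (6),
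$$TS_{\mathcal Y}=S_{\mathcal X},\qquad\|T\|\le1,\qquad\|T\|_F^2\le D .$$
Let $f_x=\sqrt{\mu_x}h(x)$ and $g_y=\sqrt{\nu_y}h(y)$. Applying row $x$ of the first identity to a maximizer of $x(p)$ gives $f\le|T|g$ entrywise. We will prove
$$f^T|T|g\le\beta\|f\|\|g\|. \tag{8}$$
This gives $\|f\|\le\beta\|g\|$, contradicting (7). The Frobenius bound proves (8) with the constant $\sqrt D$, so only the logarithmic constant remains.

*Step 2: a commutator bound.* Fix a nonreal $w$ and let $b(t)=(t-w)/(t-\bar w)$. The matrices $U_{\mathcal X}=\operatorname{diag}(b(t_x))$ and $U_{\mathcal Y}=\operatorname{diag}(b(t_y))$ are unitary. Complexify $\mathcal W$. Multiplication by $b$ maps $\mathcal W_0=\{p:p(\bar w)=0\}$ onto $\mathcal W_1=\{p:p(w)=0\}$, and both subspaces have codimension $r$.

Let $P,P_0,P_1$ be the orthogonal projections onto $S_{\mathcal Y}\mathcal W$, $S_{\mathcal Y}\mathcal W_0$, $S_{\mathcal Y}\mathcal W_1$. Then $T=TP$ and $U_{\mathcal X}TP_0=TU_{\mathcal Y}P_0=TP_1U_{\mathcal Y}$. Consequently
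$$U_{\mathcal X}T-TU_{\mathcal Y}=U_{\mathcal X}T(P-P_0)-T(P-P_1)U_{\mathcal Y}.$$
Each term on the right has rank at most $r$ and norm at most one. Taking Frobenius norms,
$$\sum_{x,y}T_{xy}^2\,|b(t_x)-b(t_y)|^2\le4r. \tag{9}$$

Say that a closed interval $I$ of length $\ell$ *separates* $(x,y)$ if one of $t_x,t_y$ lies in $I$ and the other is at distance at least $\ell$ from $I$. For $\ell>0$, let $t_0$ be the center of $I$ and take $w=t_0+j\sqrt3\,\ell/2$. Writing $t=t_0+(\sqrt3\,\ell/2)\tan(\varphi/2)$ with $|\varphi|<\pi$ gives $b(t)=-e^{j\varphi}$. Here $|\varphi|\le\pi/3$ on $I$, while $|\varphi|\ge2\pi/3$ at distance at least $\ell$ from $I$. Thus $|b(t_x)-b(t_y)|\ge1$ on separated pairs, and
$$\sum_{(x,y)\text{ separated by }I}T_{xy}^2\le4r. \tag{10}$$
Since $t_x\ne t_y$, the case $\ell=0$ follows by using a sufficiently short interval.

*Step 3: a tail estimate.* The numbers $\pi_x=f_x^2/(2\|f\|^2)$ and $\pi_y=g_y^2/(2\|g\|^2)$ sum to one. Sort all the probes by abscissa, and assign to them consecutive subintervals $J_x,J_y$ of $[0,1]$ with these lengths. Let $\tau(u)$ be the abscissa of the probe assigned to $u$, so that $\tau$ is nondecreasing. Define $k$ on $[0,1]^2$ as $|T_{xy}|/\sqrt{\pi_x\pi_y}$ on $J_x\times J_y$, and zero elsewhere. Then
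$$f^T|T|g=2\|f\|\|g\|\iint k,\qquad\iint_{J_x\times J_y}k^2=T_{xy}^2 .$$

Divide $[0,1]$ into $N$ equal cells. Let $I_a$ be the smallest closed interval containing the image of cell $a$ under $\tau$, and let $\ell_a$ be its length. Call an ordered pair of cells $(a,a')$ *close* if $a=a'$ or $\operatorname{dist}(I_a,I_{a'})<\min\{\ell_a,\ell_{a'}\}$.

The intervals are ordered and have disjoint interiors. So on each side of $a$ there is at most one close $a'$ with $\ell_{a'}\ge\ell_a$. There are therefore at most $5N$ close pairs, of total area at most $5/N$. On any other pair of cells, the shorter interval separates all the pairs of probes involved. By (10), the integral of $k^2$ over all these pairs of cells is at most $4rN$. Hence
$$\operatorname{area}\{k>\lambda\}\le\frac5N+\frac{4rN}{\lambda^2}.$$
For $\lambda\ge4\sqrt r$, the choice $N=\lceil\lambda/\sqrt r\rceil$ makes this at most $10\sqrt r/\lambda$. For smaller $\lambda$ that bound is trivial. Since also $\iint k^2\le D$,
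$$\iint k\le\int_0^\infty\min\Big\{1,\frac{10\sqrt r}\lambda,\frac D{\lambda^2}\Big\}d\lambda\le10\sqrt r\Big(2+\ln^+\frac D{100r}\Big).$$
This proves (8). ∎

### D. Reduction to finitely many frequencies

Return to $r=4$ and $D=2n$, with $\mathcal K$ a body. Let $\|p\|_t$ be the norm of $p(t)$ for which $\mathcal K(t)$ is the unit ball, and let $\|p\|_\infty=\sup_{t\in\mathbb R}\|p\|_t$, which is finite. A finite set $\mathcal T\subset\mathbb R$ is an *$\varepsilon$-grid* if every real $t$ has a representative $s\in\mathcal T$ such that, for all $p\in\mathcal W$,
$$p(s)=0\ \Longrightarrow\ \|p\|_t\le\varepsilon\|p\|_\infty. \tag{11}$$
Any $p$ agrees at $s$ with an element of $\|p\|_s\mathcal K$. Applying (11) to the difference gives
$$\|p\|_t\le(1+\varepsilon)\|p\|_s+\varepsilon\|p\|_\infty. \tag{12}$$

**Proposition 2.**

(a) For $0<\varepsilon\le1$ there is an $\varepsilon$-grid with at most $C\varepsilon^{-1}n\ln n$ points. If $\mathcal K$ is an ellipsoid, $C\varepsilon^{-1}n$ points suffice.

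(b) Let $\gamma\ge1$ and let $\mathcal L\subset\mathcal W$ be compact and convex. If $\mathcal K(s)\subseteq\mathcal L(s)\subseteq\gamma\mathcal K(s)$ on a $1/(6\gamma)$-grid, then $\frac12\mathcal K(t)\subseteq\mathcal L(t)\subseteq2\gamma\mathcal K(t)$ for all real $t$.

*Proof.* (a) Let $H(t)>0$ be the largest determinant of four vectors in $\mathcal K(t)$. The polynomials $\det[e_1\ \cdots\ e_4]$, with $e_i\in\mathcal K$, span the scalar polynomials of degree at most $d=2n-4$. Their convex hull is a body whose set of values at $t$ is $[-H(t),H(t)]$. Proposition 1 and Lemma 2, with $r=1$, give a complex polynomial $Z$ of degree at most $d$ with
$$H\le|Z|\le\beta_1H\ \text{ on }\mathbb R,\qquad\beta_1\le C\ln n .$$
For an ellipsoid, $H^2$ is the determinant of the shape matrix of $\mathcal K(t)$, so $\beta_1=1$ is possible.

The polynomial $Z$ has degree exactly $d$ and no real zeros. Conjugating zeros if needed, assume that they all lie in the upper half-plane, and call them $z_i$. Bernstein's inequality for rational functions [22] states that, if $\deg\delta\le d$ and $|\delta|\le|Z|$ on $\mathbb R$, then
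$$|(\delta/Z)'(t)|\le\psi(t):=\sum_{i=1}^d\frac{2\operatorname{Im}z_i}{|t-z_i|^2}.$$
Since $\int\psi=2\pi d$, the line splits into at most $1+10\pi d\beta_1/\varepsilon$ intervals, on each of which $\int\psi\le\varepsilon/(5\beta_1)$. Take one point $s$ from each interval.

Let $t$ be in the interval of $s$. Choose $e_i\in\mathcal K$ whose determinant $\delta_0$ attains $H(s)$ at $s$. Suppose $p(s)=0$ and $\|p\|_\infty\le1$, and let $\delta_i$ be the determinant with $e_i$ replaced by $p$. Then $|\delta_i|\le H$ and $\delta_i(s)=0$, so
$$|(\delta_i/Z)(t)|\le\frac\varepsilon{5\beta_1},\qquad|(\delta_0/Z)(t)|\ge\frac4{5\beta_1}.$$
By Cramer's rule, $p(t)$ is a combination of the $e_i(t)$ with coefficients of modulus at most $\varepsilon/4$. This proves (11).

(b) For $p'\in\mathcal L$, (12) gives $\|p'\|_\infty\le2\gamma$, which is the upper inclusion. Given $p\in\mathcal K$ and $t$, choose $p'\in\mathcal L$ equal to $p$ at the representative of $t$. By (11), $\|p-p'\|_t\le(1+2\gamma)/(6\gamma)\le1/2$. Thus $\mathcal K(t)\subseteq\mathcal L(t)+\frac12\mathcal K(t)$. Subtracting support functions gives the lower inclusion. ∎

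## IV. Vertex reduction with robust stability guarantees: six vertices

### A. The main result

**Theorem 1.** Under Assumption 1, $\Theta$ has a $\kappa$-cover $\Pi$ with at most six vertices and $\kappa=400\ln n$. In particular,
$$\mathcal C(\Theta_{400\ln n})\subseteq\mathcal C(\Pi)\subseteq\mathcal C(\Theta).$$
If $\Theta$ is a translate of an ellipsoid, one can take $\kappa=5$. On the other hand, $\kappa^*(n,5)=\infty$ for every $n\ge3$. □

Three points deserve comment. First, $\Pi$ has dimension at most five, so it will typically miss the true plant. Nevertheless, whenever the true plant lies in $\Theta$, it is stabilized by every controller in $\mathcal C(\Pi)$. Any probabilistic guarantee for $\Theta$, such as [1, Proposition 1], is therefore inherited.

Second, stability is required on all of $\Pi$, and not only at its vertices. This is what polytopic LMIs certify.

Third, the constant 400 is not optimized. The proof also gives $\kappa=1+10\sqrt{2n}$, which is smaller for moderate orders.

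### B. Controller design

Algorithms 2 and 3 of [1] can be run on the six vertices of $\Pi$. If they are feasible, the resulting controller stabilizes $\Theta$.

The loss in performance can also be bounded, by using the central polynomial condition of [23]. In both schemes of [1], the polynomials $X,Y$ are affine in the tuning vector $\theta_C$. Under Assumption 4 of [1], the VRFT cost is a convex quadratic function of $\theta_C$. Fix $\eta>0$ and a real polynomial $G$ without zeros in $|\zeta|\le1$. Let $J^*(\Theta)$ be the infimum of the VRFT cost subject to
$$\operatorname{Re}\frac{\chi_\theta(e^{j\omega})}{G(e^{j\omega})}\ge\eta\quad\text{for all }\omega\text{ and all }\theta\in\Theta, \tag{13}$$
with value $+\infty$ if (13) is infeasible.

**Corollary 1.** For the polytope of Theorem 1, the problem defining $J^*(\Pi)$ is a semidefinite program with at most six stability constraints. Every feasible controller stabilizes $\Theta$, and
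$$J^*(\Theta)\le J^*(\Pi)\le J^*(\Theta_{400\ln n}).$$

*Proof.* Condition (13) depends only on the value sets, so (1) gives the inequalities. It extends to the disc by the minimum principle, and so implies stability. It is affine in $\theta$, and need only be imposed at the vertices. At each vertex it states that the trigonometric polynomial $\operatorname{Re}(\chi_\theta\bar G)-\eta|G|^2$ is nonnegative, which is an LMI in $\theta_C$ and auxiliary variables [23]. ∎

### C. The algorithm

Suppose that $\Theta$ has nonempty interior and is given by linear inequalities. The following procedure returns a six-vertex $C\ln n$-cover, with a larger constant than in Theorem 1, without enumerating the vertices of $\Theta$. Let $E_t$ be the matrix of the map $p\mapsto p(t)$, let $\beta$ be as in Proposition 1, and put $\gamma=400\beta$. Let $\mathbb S$ be a regular simplex with $\mathbb B_5\subseteq\mathbb S\subseteq5\mathbb B_5$.

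---
**Algorithm 1** Six-vertex cover

1. Compute the maximum volume ellipsoid $\hat\theta+\mathcal E_0$ inscribed in $\Theta$.
2. Build a $1/(12n\gamma)$-grid $\mathcal T$ for $\mathcal E_0$, as in Proposition 2(a).
3. For each $s\in\mathcal T$ and $i=1,\dots,4$, choose $v_i\ne0$ orthogonal to $z_1,\dots,z_{i-1}$, and let $z_i$ maximize $v_i^Tz$ over $\mathcal K(s)$. Set $S_s=100\sum_iz_iz_i^T$.
4. Minimize $\lambda$ subject to $\Sigma\succeq0$ and $S_s\preceq E_s\Sigma E_s^T\preceq\lambda S_s$ for all $s\in\mathcal T$.
5. Factor $E_t\Sigma E_t^T=F(t)F(t)^T$ with five columns. Return $\Pi=\hat\theta+4F\mathbb S$.
---

Step 3 is the greedy rounding of [24], and takes $O(n^2\ln n)$ linear programs over $\Theta$ in total. Step 5 can be performed by applying the algorithm of [19] to $\operatorname{diag}(S,\det S)$, where $S(t)=E_t\Sigma E_t^T$. All the subproblems have polynomial size. Rounding errors are not analyzed here.

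### D. Proof of Theorem 1 and of the algorithm

Proposition 1 and Lemma 2 give an ellipsoid $\mathcal E=F\mathbb B_5$ with $\mathcal K(t)\subseteq\mathcal E(t)\subseteq\beta\mathcal K(t)$. Pick any $\hat\theta\in\Theta$, so that $\Theta\subseteq\hat\theta+2\mathcal K$, and put $\Pi=\hat\theta+2F\mathbb S$. Then
$$\Theta(t)\subseteq\Pi(t)\subseteq(\hat\theta+10\beta\mathcal K)(t)\subseteq\Theta_{1+10\beta}(t).$$
For $n\le200$ we have $1+10\beta\le201<400\ln2$. For $n>200$ we have $1+10\beta\le801+400\ln(n/200)<400\ln n$. By (4), the first claim follows. If $\Theta$ is an ellipsoid centered at $\hat\theta$, apply Lemma 2 directly to $\mathcal K$ and take $\Pi=\hat\theta+F\mathbb S$.

Next let $n\ge3$, so that $d_1\ge1$. For $\eta>0$ consider the set of polynomials
$$\big(a_0(t-1)+a_1\eta,\ a_2,\ a_3,\ a_4\big),\qquad a_i\in[-1,1].$$
Its values at $t$ form a box of volume $16(|t-1|+\eta)$. Suppose that for some fixed $\kappa$ all these sets have five-vertex $\kappa$-covers. The volume of $\Pi(t)$ is then $|\delta_\eta(t)|$, where $\delta_\eta$ is a real polynomial of degree at most $2n-4$. By (4),
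$$16(|t-1|+\eta)\le|\delta_\eta(t)|\le16\kappa^4(|t-1|+\eta),\qquad t>0 .$$
The sign of $\delta_\eta$ is constant for $t>0$, and we may take it positive. Along a subsequence $\eta\to0$, we obtain a polynomial $\delta$ with $\delta(1)=0$ and $\delta(t)\ge16|t-1|$ for $t>0$. This contradicts differentiability at $t=1$, and the theorem is proved.

Finally consider Algorithm 1. John's theorem gives $\mathcal E_0\subseteq\mathcal K\subseteq2n\mathcal E_0$. Hence $\mathcal T$ is a $1/(6\gamma)$-grid for $\mathcal K$, with $O(n^2\ln n)$ points. If $z=\sum a_iz_i\in\mathcal K(s)$, testing against $v_i$ gives $|a_i|\le1+\sum_{l>i}|a_l|$, so $\|a\|^2\le85$. The ellipsoid with shape matrix $S_s$ thus lies between $\mathcal K(s)$ and $20\mathcal K(s)$.

The ellipsoid $20\mathcal E$ is feasible in step 4 with $\sqrt\lambda=20\beta$. So the optimal ellipsoid $\mathcal L$ satisfies $\mathcal K(s)\subseteq\mathcal L(s)\subseteq\gamma\mathcal K(s)$ on $\mathcal T$. By Proposition 2(b), the output is a $(1+40\gamma)$-cover. ∎

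## V. Vertex reduction with robust stability guarantees: smaller inflation

### A. Upper and lower bounds

**Theorem 2.** Let Assumption 1 hold.

(a) For every integer $1\le L\le\lceil\ln n\rceil$, $\Theta$ has a $CL$-cover with at most $Cn^{1/L}\ln^6n$ vertices.

(b) For every $0<\varepsilon\le1$, $\Theta$ has a $(1+\varepsilon)$-cover with at most $C\varepsilon^{-5}n\ln n$ vertices. □

**Theorem 3.** Let $\Theta$ consist of the plants of order $n$ with $A_\theta=1$ and $|\operatorname{Re}B_\theta(e^{j\omega})|\le1$ for all $\omega$. Let $\Pi$ be the convex hull of $m$ plants of any finite order. If (2) holds for some $\kappa\ge1$, then $m\ge c\,n^{1/\kappa}$. □

Theorem 3 assumes only (2), so the bound does not depend on the use of value sets. By Bernstein's inequality, imposing the constraint on $\operatorname{Re}B_\theta$ at $7n$ equispaced frequencies enlarges the set by a factor of at most two. The bound $m\ge c\,n^{1/(2\kappa)}$ therefore holds for a polytope with $O(n)$ facets.

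**Corollary 2.** For all $n\ge2$ and $m\ge6$,
$$c\Big(1+\frac{\ln n}{\ln m}\Big)\le\kappa^*(n,m)\le400\ln n .$$
If also $m\ge\ln^7n$, then $\kappa^*(n,m)\le C(1+\ln n/\ln m)$.

*Proof.* The displayed bounds follow from Lemma 1 and Theorems 1 and 3. For the last claim, Theorem 1 handles $m$ below any fixed constant. For larger $m$, take $L=\lceil14\ln n/\ln m\rceil$ in Theorem 2(a). The number of vertices is at most $Cm^{13/14}\le m$. ∎

### B. Proof of Theorem 2

The idea for (a) is to split each element of $\mathcal K$ into $L$ pieces, to localize each piece with a rational window, and to merge pieces whose windows hardly overlap. We first construct the windows.

**Lemma 4.** Partition a set $\mathcal T\subset\mathbb R$ of $M\ge2$ points into blocks of consecutive points. There are real rational functions $\phi_I$, one for each block $I$, with denominators of degree at most six, such that $0\le\phi_I\le1$ on $\mathbb R$ and $\phi_I\ge1/8$ on $I$. Moreover, the blocks can be colored with $C\ln^4M$ colors so that, within each color, $\sum_I\phi_I^2\le2$ on $\mathcal T$.

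*Proof.* Enclose the blocks in disjoint closed intervals of positive length. For an interval $[a,a']$ of length $\ell$, let $z$ be a median of $\mathcal T\cap[a-2M\ell,a)$ and $z'$ a median of $\mathcal T\cap(a',a'+2M\ell]$. Put
$$\phi_I(t)=\frac{\ell^2}{\ell^2+(t-a)^2}\cdot\frac{(t-z)^2}{(t-z)^2+(a-z)^2}\cdot\frac{(t-z')^2}{(t-z')^2+(z'-a')^2},$$
omitting a factor if the corresponding set is empty. Each factor is at least $1/2$ on $[a,a']$. We claim that
$$\sum_I\phi_I(y)\le\Lambda:=14\log_2^2M\quad\text{for all }y\in\mathcal T. \tag{14}$$

Consider the intervals to the right of $y$, and write $d=a-y$. If $d>M\ell$ or $|y-z|\le(a-z)/M$, then $\phi_I(y)\le M^{-2}$. Otherwise $d<2M|y-z|$. The points within $d/(2M)$ of $y$ then lie in $[a-2M\ell,a)$, strictly on one side of the median. With $N(\rho)=|\mathcal T\cap[y-\rho,y+\rho]|$, this gives
$$2N(d/(2M))\le N(2M\ell).$$
So $(d/(2M),2M\ell]$ contains one of the at most $\log_2M$ radii at which $N$ first reaches $2,4,8,\dots$

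Fix such a radius $\rho$. The intervals associated with it satisfy $d<2M\rho$ and $\ell\ge\rho/(2M)$. By disjointness, at most one has $d<\rho/(2M)$. For the others,
$$\phi_I(y)\le\min\{1,\ell/d\}\le\log_2\frac{d+\min\{d,\ell\}}d .$$
The intervals $[d,d+\min\{d,\ell\}]$ are disjoint and lie in $[\rho/(2M),4M\rho]$, so these terms sum to at most $\log_2(8M^2)$. The intervals to the left of $y$ are treated in the same way. The block of $y$ contributes at most one, and so do all the terms bounded by $M^{-2}$ together. The total is at most $2+2\log_2M\,(4+2\log_2M)\le\Lambda$, which proves (14).

The coloring follows the standard argument for multiple interval graphs [25]. By the degree bound, $U_I=\{y\in\mathcal T:\phi_I(y)\ge1/\Lambda\}$ consists of at most three runs of consecutive points. By (14), each point lies in at most $\Lambda^2$ of these sets. Two runs meet only if one contains the first point of the other. Among any $R$ of the sets there are thus at most $3R\Lambda^2$ intersecting pairs, and some set meets at most $6\Lambda^2$ others. By induction, $6\Lambda^2+1$ colors suffice to make the sets of each color disjoint. Within a color, $\sum\phi_I^2\le1+\Lambda^{-1}\sum\phi_I\le2$. ∎

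*Proof of (a).* Put $C_0=8\sqrt5\cdot96^2$ and $\gamma=\sqrt2\,C_0L$. Take a $1/(6\gamma)$-grid $\mathcal T$ with $2\le M\le CLn\ln n$ points, and let $b=\lceil M^{1/L}\rceil$. At level $k=0,\dots,L$, divide $\mathcal T$ into consecutive blocks of $b^{L-k}$ points, the last one possibly shorter. The blocks form a tree in which each node has at most $b$ children. Write $J^-$ for the parent of $J$.

At each level $1,\dots,L-1$ apply Lemma 4, and let $Q_J$ be the denominator of $\phi_J$. At the root put $\phi_J=Q_J=1$. At a leaf $J=\{s\}$ put $Q_J(t)=t-s$.

For a non-root $J$, componentwise reduction modulo $Q_JQ_{J^-}$ has rank at most $48$ on $\mathcal W$. Lemma 3 gives a subspace $\mathcal F_J$ of dimension at most $48$ with the following property: every $p\in\mathcal K$ is congruent modulo $Q_JQ_{J^-}$ to some $p_J\in\mathcal F_J\cap48\mathcal K$. At the root put $\mathcal F_J=\{0\}$ and $p_J=0$.

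Both $p_J$ and $p_{J^-}$ are congruent to $p$ modulo $Q_{J^-}$. Their difference therefore lies in $96\mathcal K$ and in the subspace
$$\mathcal G_J=\{g\in\mathcal F_J+\mathcal F_{J^-}:Q_{J^-}\text{ divides }g\},$$
which has dimension at most $96$ and does not depend on $p$. Let $g_{J,i}\in\mathcal K\cap\mathcal G_J$ be a basis of $\mathcal G_J$ as in Lemma 3, and set
$$\tilde g_{J,i}=\phi_{J^-}\,g_{J,i}.$$
The denominator cancels and the degrees do not increase, so $\tilde g_{J,i}\in\mathcal W$.

Let $x$ be a probe with $t_x\in\mathcal T$, and let $p\in\mathcal K$ attain $h(x)$. At the leaf $J=\{t_x\}$ we have $x(p_J)=x(p)$. Telescoping along the path from the root,
$$h(x)=\sum_Jx(p_J-p_{J^-}),$$
where the sum is over the $L$ non-root nodes containing $t_x$. Each difference is a combination of at most $96$ basis elements, with coefficients of modulus at most $96$. Since $\phi_{J^-}(t_x)\ge1/8$,
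$$\max_{J,i}|x(\tilde g_{J,i})|\ge\frac{h(x)}{8\cdot96^2L}. \tag{15}$$

Group the $\tilde g_{J,i}$ by the level of $J$, the color of $J^-$, the position of $J$ among its siblings, and the index $i$. There are at most $CLb\ln^4M$ groups. Within a group the parents are distinct and have the same color. Hence $\sum x(\tilde g_{J,i})^2\le2h(x)^2$ over the group, whenever $t_x\in\mathcal T$.

By Lemma 2, replace each group with five elements $e\in\mathcal W$ having the same sum of squares at every probe. Together with (15), this gives
$$\frac{h(x)}{C_0L}\le\max_e|x(e)|\le\sqrt2\,h(x),\qquad t_x\in\mathcal T,$$
where the maximum is over the elements of all groups. Thus $\mathcal L=C_0L\operatorname{conv}\{\pm e\}$ satisfies the hypothesis of Proposition 2(b). For any $\hat\theta\in\Theta$, the polytope $\hat\theta+4\mathcal L$ is a $(1+8\gamma)$-cover. It has at most $CLM^{1/L}\ln^4M\le Cn^{1/L}\ln^6n$ vertices.

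*Proof of (b).* Put $\delta=\varepsilon/32$ and take a $\delta$-grid $\mathcal T$ as in Proposition 2(a). For $s\in\mathcal T$, the set $\Theta(s)$ lies in a translate of $2\mathcal K(s)\subset\mathbb R^4$. By volume comparison, $\Theta$ has a $\delta$-net $\mathcal N_s\subset\Theta$ for $\|\cdot\|_s$ with at most $(1+4/\delta)^4$ points. Apply Lemma 3 to evaluation at $s$, obtaining $e_{s,1},\dots,e_{s,4}\in\mathcal K$, and let $\mathcal L_s=\operatorname{conv}\{\pm e_{s,i}\}$. Define
$$\Pi=\operatorname{conv}\{\theta'\pm\varepsilon e_{s,i}:s\in\mathcal T,\ \theta'\in\mathcal N_s,\ i=1,\dots,4\}\subseteq\Theta_{1+\varepsilon}.$$
This polytope has at most $C\varepsilon^{-5}n\ln n$ vertices.

Let $s$ represent $t$. Every $p\in\mathcal K$ agrees at $s$ with some $p'\in4\mathcal L_s$, and (11) gives $\|p-p'\|_t\le5\delta\le1/2$. Hence $\mathcal K(t)\subseteq8\mathcal L_s(t)$. For $\theta\in\Theta$ and its net point $\theta'\in\mathcal N_s$, (12) gives $\|\theta-\theta'\|_t\le(1+\delta)\delta+2\delta\le4\delta$. Therefore $\theta(t)\in\theta'(t)+\varepsilon\mathcal L_s(t)\subseteq\Pi(t)$. ∎

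### C. Proof of Theorem 3

Write $P_\theta=B_\theta/A_\theta$, and call $\theta$ stable if $A_\theta$ has no zeros in $|\zeta|\le1$. We first recover frequency information from the stabilizing controllers.

**Lemma 5.** Let $\mathcal F$ be a nonempty compact set of stable plants. If every controller in $\mathcal C(\mathcal F)$ stabilizes $\theta'$, then $\theta'$ is stable and, for every nonreal $\zeta_0$ on the unit circle,
$$P_{\theta'}(\zeta_0)\in\{aP_\theta(\zeta_0):a\in[0,1],\ \theta\in\mathcal F\}.$$

*Proof.* The controller $(X,Y)=(1,0)$ shows that $\theta'$ is stable. Suppose that $z_0=P_{\theta'}(\zeta_0)$ is outside the displayed set, so that $z_0\ne0$. By compactness there are $\eta\in(0,1]$ and a neighborhood $U$ of $\zeta_0$ in the closed disc, disjoint from its conjugate, such that
$$|1-aP_\theta(\zeta)/z_0|\ge\eta\quad\text{for }a\in[0,1],\ \theta\in\mathcal F,\ \zeta\in U.$$
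For $0<\rho<1$ define
$$\psi_\rho(\zeta)=\frac{\log(1-\rho\zeta/\zeta_0)}{\log(1-\rho)},\qquad Y_\rho(\zeta)=-\psi_\rho(\zeta)/z_0-\overline{\psi_\rho(\bar\zeta)/z_0}.$$
As $\rho\to1$, the distance of $\psi_\rho$ from $[0,1]$ tends to zero uniformly on the disc, and $\psi_\rho\to0$ uniformly outside $U$. So $Y_\rho(\zeta_0)\to-1/z_0$, and eventually $|1+Y_\rho P_\theta|\ge\eta/2$ on the disc for all $\theta\in\mathcal F$.

The function $Y_\rho$ is analytic near the closed disc and has real Taylor coefficients. Truncate its series and add a small real affine function to obtain a polynomial $Y$ with $Y(\zeta_0)=-1/z_0$. For $\rho$ close to one and a long truncation, $(1,Y)$ stabilizes $\mathcal F$ but not $\theta'$, a contradiction. ∎

By Lemma 5 and the first inclusion in (2), all plants in $\Pi$ are stable and satisfy $|\operatorname{Re}P_\theta|\le\kappa$ on the circle, hence on the disc. We show that at each frequency in a fixed band some vertex has a large imaginary part, and that no vertex can have one at many frequencies.

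*Step 1: large values in $\Theta$.* Fix $\omega_0\in[\pi/3,2\pi/3]$. Let $f$ be the even function on $[-\pi,\pi]$ equal to $1$ for $\omega_0-\pi/3<|\omega|<\omega_0$, to $-1$ for $\omega_0<|\omega|<\omega_0+\pi/3$, and to zero elsewhere. It has mean zero and cosine coefficients
$$a_k=\frac4{\pi k}\sin(k\omega_0)\,(1-\cos(k\pi/3)).$$
The real part of $B(\zeta)=\sum_{k=1}^n(1-\frac k{n+1})a_k\zeta^k$ on the circle is a Fejér mean of $f$, so this plant belongs to $\Theta$. Moreover,
$$\operatorname{Im}B(e^{j\omega_0})=\frac2\pi\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)\frac{(1-\cos2k\omega_0)(1-\cos(k\pi/3))}k\ge y_n:=\frac2\pi\ln n-C .$$
Indeed, the oscillating terms have frequencies in $[\pi/3,5\pi/3]$, so their sums are uniformly bounded. We may assume $y_n>0$, since the theorem is trivial for bounded $n$. Lemma 5 and the second inclusion in (2) give
$$\max_{\theta\in\Pi}\operatorname{Im}P_\theta(e^{j\omega_0})\ge y_n .$$

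*Step 2: passage to a vertex.* Parameterize $\Pi$ by the simplex of convex weights, and evaluate everything at $e^{j\omega_0}$. Multiply all $A_\theta,B_\theta$ by a common phase, so that $A_\theta>0$ at a maximizer. On the convex slice $\operatorname{Im}A_\theta=0$, the value $A_\theta$ never vanishes and so stays positive. There $\operatorname{Im}P_\theta$ is linear-fractional, and attains its maximum at an extreme point of the slice. Such a point has at most two nonzero weights.

The maximum is thus attained between two vertices. The image of that segment under $P_\theta$ is a point, a segment, or a circular arc in the strip $|\operatorname{Re}z|\le\kappa$. Suppose that its top were more than $2\kappa$ above both endpoints. It would then be an arc of radius $R>\kappa$ containing both points of its circle at depth $\kappa$ below the top. These are $2\sqrt{2R\kappa-\kappa^2}>2\kappa$ apart horizontally, which is impossible. Hence some vertex satisfies
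$$\operatorname{Im}P_\theta(e^{j\omega_0})\ge y_n-2\kappa. \tag{16}$$

*Step 3: counting.* We use the classical exponential estimate for conjugate functions [26]. For a vertex $\theta$ let $F=\exp(-j\pi P_\theta/(2\kappa))$. Then $\operatorname{Re}F\ge0$ on the disc and $F(0)=1$. For $\lambda>0$, the harmonic function $\operatorname{Re}(F/(F+\lambda))$ is nonnegative, is at least $1/2$ where $|F|\ge\lambda$, and has mean $1/(1+\lambda)$ on the circle. Thus $|F|\ge\lambda$ on at most a fraction $2/\lambda$ of the circle.

Inequality (16) says that $|F|\ge\lambda$ for $\lambda=\exp(\pi y_n/(2\kappa)-\pi)$, and this number is at least $c\,n^{1/\kappa}$. The frequencies $\omega_0$ fill one sixth of the circle. Therefore $1/6\le2m/\lambda$, which proves the theorem. ∎

## VI. An analytical example

Let $n=2\ell+1$ with $\ell\ge2$, and let $w_k=4^{-\ell}\binom{2\ell}k$. Consider the $n$-dimensional ellipsoid of plants with $A_\theta=1$ and $\sum_{k=0}^{2\ell}\theta_{n+1+k}^2/w_k\le1$. By the binomial theorem, the values of $\zeta^{-\ell-1}B_\theta(\zeta)$ at $\zeta=e^{j\omega}$ fill an ellipse whose real and imaginary semi-axes have squares $(1\pm\cos^{2\ell}\omega)/2$.

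Define real polynomials $R_1,R_2$ by $R_1(x)+jR_2(x)=\prod_{i=1}^{\ell-1}(x-e^{j\pi i/\ell})$. Then $1-x^{2\ell}=(1-x^2)(R_1^2+R_2^2)$. With $\xi_\pm=(\zeta\pm\zeta^{-1})/2$, the four numerators
$$\frac{\zeta^{\ell+1}}{\sqrt2}\times\big\{1,\ \ \xi_+^\ell,\ \ \xi_-R_1(\xi_+),\ \ \xi_-R_2(\xi_+)\big\}$$
generate an ellipsoid with exactly the same value sets. Multiplying them by $\pm2$ gives a $2$-cover with eight vertices, for every such $n$. In contrast, a polytope lying between the original ellipsoid and its double in parameter space needs at least $e^{n/8}$ vertices [13].

## VII. Conclusions

For time-invariant SISO plants and LTI controllers, the number of vertices needed for a robust stability guarantee does not have to grow with the order or with the data. Six vertices cover any compact convex uncertainty set with inflation $O(\ln n)$, and both this number and this order are optimal for covers. Further vertices reduce the inflation according to the law $1+\ln n/\ln m$, once $m\ge\max\{6,\ln^7n\}$.

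For $6\le m<\ln^7n$ the upper and lower bounds differ by a factor $O(\ln m)$, hence at most $O(\ln\ln n)$, and this gap remains open. The constants are large, and the inflation attainable on actual SM polytopes has not been evaluated numerically. The arguments do not cover time-varying parameters or nonlinear controllers.
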